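# A Short Termination Proof for the Blurring Mean-Shift Process on Separated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The blurring mean-shift process replaces every data point by a weighted mean of the points near it. Cheng's termination theorem says that the process stops if distinct points stay a fixed distance apart and the nonzero kernel values are bounded away from zero. A proof is given that uses only the variance identity and a sum of exponentials. For fixed weights, a separate and longer argument bounds the number of iterations under the same conditions, and shows that separation alone already forces termination. The Gaussian characterization of gradient mappings, in dimension at least two, is also derived from a data set of two points.

## 1 Introduction

An iterative clustering method needs a reason to stop. For the blurring process of Fukunaga and Hostetler [9] the reason is not obvious, because the data move and so does the density being climbed. Cheng [5, Theorem 3], [6, Theorem 4] states that the process stops when the data stay separated and the kernel is truncated. His argument waits for the outermost points to settle and then removes them. Chen [4] pointed out a gap in the removal step. Example 1 below shows a further difficulty: an outermost point without neighbors need not have settled.

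Complete arguments are available along three lines. Chen [4] proves convergence by peeling successive limiting convex hulls. A second line uses a pairwise energy, for the flat kernel (the Hegselmann–Krause model) in [14, 1, 12] and for more general kernels in [16]. It needs an inequality for the change in energy and a separate lower bound on the motion. The third line is the theory of averaging over changing undirected graphs [2, 11, 13]. There one passes to the graph of pairs that interact infinitely often and shows, by an induction through each component, that the component contracts. Chazelle [3] gives quantitative results in this setting.

The proof given here needs no peeling, pairwise energy, limiting graph, or induction on the data. It has two steps. Every point that has a neighbor lands a fixed amount inside the smallest origin-centered ball containing all such points. A sum of exponentials of the squared norms therefore decreases.

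The ingredients have precedents. Bhattacharyya et al. [1] set aside the merging steps and examine an extreme point among those having neighbors. Hendrickx and Tsitsiklis [10] use monotone sums of sorted coordinates with geometric coefficients. Letting one large term outweigh many smaller ones is the multiset principle of Dershowitz and Manna [7]. We know of no earlier proof that combines them in this way.

Section 2 fixes the definitions. Section 3 treats the two gradient theorems of [5], whose numbering we keep. Section 4 contains the main proof, which is independent of Section 3, followed by the iteration count. Section 5 gives examples.

## 2 The Blurring Process

Let $X$ be a Euclidean space of dimension $d$. The *data* are a finite set $S\subset X$ with positive weights $w(s)$. A *kernel* is a function $K(x)=k(\|x\|^2)$, where $k$ is nonnegative, non-increasing, piecewise continuous and integrable on $[0,\infty)$, with $k(0)>0$. We scale it so that $k(0)=1$. The density estimate and, where it is positive, the sample mean are

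$$p(x)=\sum_{t\in S}K(t-x)w(t),\qquad m(x)=\frac1{p(x)}\sum_{t\in S}K(t-x)w(t)\,t. \tag{1}$$

An iteration of the *blurring process* moves all $s\in S$ simultaneously to $m(s)$, each keeping its weight. Points that land together are *merged* into one point carrying their total weight, which changes no trajectory.

The process is *$\delta$-separated* if, at the start of every iteration, distinct data points are at distance at least $\delta>0$. This may hold of its own accord. It may also be enforced, as in [5], by merging points that come closer than $\delta$. The merged point then carries their total weight and may be placed anywhere in their convex hull. Both cases are covered below.

For the initial data, put

$$n=|S|,\qquad r=\max_{s\in S}\|s\|,\qquad W=\frac{\min_{s\in S}w(s)}{\sum_{s\in S}w(s)}.$$

Fewer than $n$ iterations involve a merger. The data never leave the ball $\|x\|\le r$, and every point always carries at least the fraction $W$ of the total weight.

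Distinct data points $s,t$ are *neighbors* if $K(s-t)>0$. This relation is symmetric. A point is *active* if it has a neighbor. An inactive point satisfies $m(s)=s$, so data with no active point are a fixed point of the process.

## 3 Gradient Properties

The first theorem of [5] is a single differentiation, included for completeness.

**Theorem 1.** Define the shadow profile $k_1(z)=\int_z^\infty k$, and let $q(x)=\sum_{s\in S}k_1(\|s-x\|^2)w(s)$. If $p(x)>0$ and $k$ is continuous at each $\|s-x\|^2$, then $m(x)-x=\nabla q(x)/(2p(x))$.

**Proof.** At those arguments $k_1'=-k$, so $\nabla q(x)=2\sum_sK(s-x)w(s)(s-x)=2p(x)(m(x)-x)$. □

Call mean shift a *gradient mapping* if, for all data, $m(x)-x$ is the gradient of a differentiable function on the interior of $\{p>0\}$. Discontinuities are not ignored in this definition. The next theorem is obtained in [5] from the symmetry of the Jacobian; see also [8]. The proof below never differentiates $k$.

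**Theorem 2.** Let $d\ge2$, and let $k(z)>0$ for some $z>0$. Then mean shift is a gradient mapping if and only if $k(z)=e^{-\beta z}$ for some $\beta>0$.

**Proof.** For a Gaussian kernel, $m(x)-x=\nabla\log p(x)/(2\beta)$.

Conversely, take $S=\{0,b\}$ with unit weights and $\|b\|^2=c>0$, and let $L=\sup\{z:k(z)>0\}$. On the ball $\|x\|^2<L$,

$$m(x)=\theta(x)\,b,\qquad \theta(x)=\frac{K(x-b)}{K(x)+K(x-b)}.$$

Since $x$ is a gradient, so is $m$, say $m=\nabla\varphi$. Then $\varphi$ is constant on segments of the ball orthogonal to $b$. For $x\perp b$ in the ball, this gives $\varphi(x+\tau b)=\varphi(\tau b)$ for small $\tau$. Differentiating at $\tau=0$ gives $\theta(x)=\theta(0)$. With $z=\|x\|^2$, this says

$$k(z+c)=k(z)k(c)\qquad(0\le z<L,\ c>0).$$

If $L$ were finite, $z=c=2L/3$ would make only the left side zero. Hence $k>0$ everywhere, and $\log k$ is additive and monotone, so it is linear. Integrability makes its slope negative. □

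## 4 Termination

The main theorem assumes, as in [5], that there is a constant $\kappa>0$ with

$$K(x)>\kappa\quad\text{whenever}\quad K(x)>0. \tag{2}$$

Flat and truncated Gaussian kernels have this property.

**Theorem 3.** If the kernel satisfies (2), a $\delta$-separated blurring process reaches a fixed point after finitely many iterations.

**Proof.** Suppose it does not. Then every iteration has an active point. Start after the last merger, if there is one, and put $\varepsilon=\kappa W\delta^2/2$.

In a given iteration, let $R$ be the largest value of $\|t\|^2$ over the *active* points $t$. Let $s$ be any active point, and let $u$ be a neighbor of $s$. By (1), the new position of $s$ is a convex combination $s'=\sum_ta_t\,t$ of $s$ and its neighbors, all of which are active. Each coefficient satisfies $a_t=K(t-s)w(t)/p(s)\ge\kappa W$, because $p(s)$ is at most the total weight. The variance identity gives

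$$\begin{aligned}\|s'\|^2&=\sum_ta_t\|t\|^2-\sum_ta_t\|t-s'\|^2\\&\le R-\kappa W\left(\|s-s'\|^2+\|u-s'\|^2\right)\le R-\varepsilon,\end{aligned}\tag{3}$$

since $\|s-s'\|^2+\|u-s'\|^2\ge\|s-u\|^2/2\ge\delta^2/2$.

Now consider

$$\Phi(S)=\sum_{s\in S}(2n)^{\|s\|^2/\varepsilon}.$$

Before the iteration, the active points contribute at least $H=(2n)^{R/\varepsilon}\ge1$. After it, by (3), the same points contribute at most $n\cdot H/(2n)=H/2$. The other points do not move. So the positive quantity $\Phi$ falls by at least $1/2$ in every iteration, which is impossible. □

The number $R$ may increase from one iteration to the next, when a distant point acquires a neighbor. This is harmless, since that point was already counted in $\Phi$.

The proof uses the weights only through $a_t\ge\kappa W$. They may therefore be recomputed at every iteration, provided each remains at least a fixed fraction of the total. For example, $w(s)=1/\sum_tK(s-t)$ is allowed, with $W=1/n^2$.

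This completes the proof of Cheng's theorem as stated. His proof also closes with a cubic estimate of the running time, whereas $\Phi$ gives only an exponential count. The following supplement provides a polynomial count. Its inequality (5) is the known energy inequality [14], [12, Proposition 2.1], in a weighted form for general kernels (compare [16]). We derive it in full.

**Theorem 4.** With fixed weights, as in Section 2, a $\delta$-separated blurring process reaches a fixed point for every kernel, whether or not (2) holds. If (2) holds, it does so within

$$\frac{3n^2}{\kappa W}\left(\frac{2r}{\delta}\right)^4$$

iterations.

**Proof.** Assume $n\ge2$. Rescale so that the total weight is $1$ and $r=1/2$. All distances are then at most $1$, and $\delta\le1$. For $z\in[0,1]$ put $f(z)=\int_z^1k$. Since $k$ is non-increasing,

$$0\le f(z)\le k(z),\qquad f(z')-f(z)\ge k(z)(z-z').$$

Write $\Delta_s=m(s)-s$ and $A_{st}=w(s)w(t)K(s-t)$. With sums over ordered pairs, define

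$$V=\sum_{s\ne t}w(s)w(t)f(\|s-t\|^2),\qquad B=\sum_{s\ne t}A_{st},\qquad G=\sum_sw(s)\|\Delta_s\|.$$

Then $0\le V\le B\le1$. By (1), $\sum_tA_{st}=w(s)p(s)$ and $\sum_tA_{st}(t-s)=w(s)p(s)\Delta_s$. As $A$ is symmetric, any vectors $y_s$ satisfy

$$\sum_{s,t}A_{st}(s-t)\cdot(y_s-y_t)=-2\sum_sw(s)p(s)\,\Delta_s\cdot y_s. \tag{4}$$

Consider an iteration with an active point and no merger, and let $V'$ be the new value of $V$. The inequality for $f$, together with (4) for $y_s=\Delta_s$, gives

$$\begin{aligned}V'-V&\ge\sum_{s,t}A_{st}\left(\|s-t\|^2-\|s-t+\Delta_s-\Delta_t\|^2\right)\\&=4\sum_sw(s)p(s)\|\Delta_s\|^2-\sum_{s,t}A_{st}\|\Delta_s-\Delta_t\|^2\\&=\sum_{s,t}A_{st}\|\Delta_s+\Delta_t\|^2\ \ge\ 4\sum_sw(s)^2\|\Delta_s\|^2\ \ge\ \frac{4G^2}{n}.\end{aligned}\tag{5}$$

The last two steps keep the diagonal terms and apply the Cauchy–Schwarz inequality.

Let $P\le1$ be the largest value of $p$ at an active point. Taking $y_s=s$ in (4), and using $\|s\|\le1/2$, gives

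$$\delta^2V\le\delta^2B\le\sum_{s,t}A_{st}\|s-t\|^2\le PG\le G. \tag{6}$$

Suppose the process never stops. After the last merger, $V$ is non-decreasing and bounded, so $G\to0$ by (5), and $V\to0$ by (6). A nonnegative non-decreasing sequence tending to zero is identically zero. Then (5) gives $G=0$, so no point moves, a contradiction. This proves the first assertion.

Now assume (2). Choose an active $s$ with $p(s)=P$, and write $P=w(s)+b$. Both summands are at least $\kappa W$, so $B\ge2w(s)b\ge\kappa WP$. By (6), $G\ge\delta^2\kappa W$ as well as $G\ge\delta^2V$. Thus $U=V+\kappa W$ satisfies $G\ge\delta^2U/2$, and (5) gives

$$U'\ge U(1+\gamma U),\qquad\gamma=\delta^4/n.$$

Since $U\le2$ and $\gamma\le1/2$,

$$\frac1U-\frac1{U'}\ge\frac{\gamma}{1+\gamma U}\ge\frac\gamma2.$$

But $0<1/U\le1/(\kappa W)$, so at most $2n/(\delta^4\kappa W)$ such iterations can occur consecutively. Fewer than $n$ iterations involve a merger, and they split the others into at most $n$ runs. The total is at most $n+2n^2/(\delta^4\kappa W)\le3n^2/(\delta^4\kappa W)$. Undoing the scaling gives the stated bound. □

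The balls of radius $\delta/2$ about the data points have disjoint interiors, so $n\le(1+2r/\delta)^d$. Suppose $S$ arises by merging $N$ observations of unit weight, so that $W\ge1/N$. For fixed $d$, $r/\delta$ and $\kappa$, Theorem 4 gives $O(N)$ iterations, each requiring $O(N^2)$ operations. In this sense the cubic estimate of [5] holds.

## 5 Examples

Three small data sets show why the proofs and hypotheses take the form they do.

**Example 1.** Use the flat kernel of radius $13$, with unit weights at $(0,12)$, $(-6,0)$ and $(6,0)$. The first point is farthest from the origin and has no neighbor, since $\sqrt{180}>13$. In the first iteration it stays still, while the other two merge at the origin. They are now within its range, and the second iteration sends everything to $(0,4)$.

The process is $12$-separated, and the radius of the data takes the values $12,12,4$. So an outermost point without neighbors cannot be removed as final, as is done in [5]. The proof of Theorem 3 removes no point. □

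**Example 2.** The factor $1/W$ in Theorem 4 is necessary. This is a three-point version of the slow dumbbell configurations of [15]. On the line, use the flat kernel of radius $1$, with weights $M,1,M$ at $-1,0,1$, where $M\ge1$. While the outer points are at $\pm a$ with $a>1/2$, an iteration multiplies $a$ by $M/(M+1)$. At least $M\ln2$ iterations pass before $a\le1/2$. At that time $a>1/4$, and the next iteration merges all three points.

Here $n=3$, $r=1$, $\delta=1/4$ and $\kappa=1/2$ are fixed, while $W=1/(2M+1)$. □

**Example 3.** Separation cannot be omitted. Take a truncated Gaussian kernel and two neighbors of equal weight at $\pm a$ on the line. An iteration multiplies $a$ by $(1-k(4a^2))/(1+k(4a^2))$, which lies strictly between $0$ and $1$. Unless they are merged by rule, the two points move forever, although (2) holds. □
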